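# THE COMPLEXITY OF NEWTON'S METHOD FOR LINEAR PROGRAMMING WITH A FIXED RATIO OF PRIMAL AND DUAL STEPS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

Primal-dual codes for linear programming (LP) usually take different step lengths in the primal and dual spaces, whereas most polynomial estimates are proved for a common step. Evtushenko, Moretti and Zhadan [5] derived unequal steps from Newton's method by writing the complementarity conditions as $(x^i)^\lambda v^i=0$. The exponent $\lambda$ then becomes the ratio of the dual step to the primal step. They studied the convergence of the continuous and discrete versions. Their iteration bound, stated for a steepest descent rule, assumes that a certain indicator vector stays bounded.

For $\lambda=1$, Monteiro, Adler and Resende [10] showed that short steps from a central point give a polynomial algorithm. For $\lambda>1$ the trajectories are the paths of the inverse barriers $\sum (x^i)^{1-\lambda}$, which go back to Carroll [3] and to Fiacco and McCormick [6]. Den Hertog, Roos and Terlaky [7] obtained iteration bounds for these barriers, but the bounds are not polynomial. To our knowledge, it has remained open whether this loss is necessary.

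In this paper we determine the worst-case complexity for every fixed $\lambda\ne1$, up to logarithmic factors. Suppose that the program has $n$ variables, the starting pair is feasible and lies on the central path, and the duality gap is to be multiplied by $\varepsilon$. Put

$$\Lambda=\max[\lambda,1/\lambda],\qquad Q=n^{\Lambda}\varepsilon^{1-\Lambda}.$$

Let $\varepsilon\le1/100$, and let $n$ exceed a suitable fixed power of $\ln(n/\varepsilon)$. Up to powers of this logarithm, the following statements hold in the worst case.

- Newton's method with the ratio $\lambda$ takes $Q$ iterations **under the best possible choice of step lengths**. The lower bound requires only that the iterates be positive.
- Following the continuous trajectory in a neighborhood of constant width, **with arbitrary directions**, takes $\sqrt Q$ segments.

The hard programs have polynomial size, so $\lambda=1$ is the only fixed ratio that gives a polynomial method. We also consider all convex decreasing separable barriers whose derivative obeys power bounds. Their paths can be followed by polynomially many segments in polynomially wide neighborhoods if and only if, near zero, the derivative agrees with that of the logarithmic barrier up to polylogarithmic factors. The theory of self-concordance [11] gives sufficient conditions for a barrier to be efficient. In this class we obtain a condition that is also necessary.

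Our construction uses several known ideas: the Klee–Minty cube [8], trajectories that run close to its edges [9], the repetition of constraints by which Deza, Nematollahi and Terlaky [4] bend the central path, and sums of iterated tent maps with weights $4^{-j}$ [12]. Segments in a neighborhood of a path are counted as in [1, 2]. The exponential bounds of those two papers concern self-concordant barriers and need data of exponential length.

In Section 2 we establish general properties of the iterations and the upper estimates. In Section 3 we construct a block of constraints that forces oscillations. Section 4 contains the lower estimates, and Section 5 treats general barriers. Special cases and limitations are collected in Section 6.

Let $A$ be an $m\times n$ matrix of rank $m$. We consider the problems

$$\textbf{(P)}\quad \min\{c^\top x:\ Ax=b,\ x\ge0_n\},\qquad\qquad \textbf{(D)}\quad\max\{b^\top u:\ v=c-A^\top u\ge0_n\}.$$

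As in [5], $D(z)$ is the diagonal matrix with diagonal $z$, $e_n$ is the vector of ones, and superscripts denote components. A feasible pair $[x,v]$ is *interior* if both vectors are positive. Nondegeneracy is not assumed.

Let the starting pair be interior, with all products $x_0^iv_0^i$ equal. Scale the columns and the objective so that $x_0=v_0=e_n$, and replace $c$ by $v_0$. These operations commute with the iterations below and lead to the *normal form*

$$\min\{e_n^\top x:\ A(x-e_n)=0_m,\ x\ge 0_n\},\qquad v=e_n-A^\top u\ge0_n. \tag{1}$$

Since $x-e_n$ and $v-e_n$ are orthogonal, the duality gap is

$$\varphi=x^\top v=e_n^\top x+e_n^\top v-n. \tag{2}$$

A feasible pair with $\varphi\le\varepsilon n$ is called an *$\varepsilon$-solution*.

At an interior pair there is a unique indicator vector $y$ such that $\Delta x=D(x)(y-e_n)$ belongs to the null space of $A$ and $\Delta v=-D(v)y$ belongs to the range of $A^\top$. These are Newton's directions. The discrete method of [5] is

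$$x_{k+1}=D(x_k)[e_n+\tau_k(y_k-e_n)],\qquad v_{k+1}=D(v_k)[e_n-\alpha_ky_k]. \tag{3}$$

A *$\lambda$-sequence* is a sequence of interior pairs generated by (3) from $[e_n,e_n]$, with arbitrary $\tau_k>0$ and $\alpha_k=\lambda\tau_k$. Its *polygon* is obtained by joining consecutive pairs by segments.

Along the continuous version $\dot x=\tau\Delta x$, $\dot v=\lambda\tau\Delta v$, the quantities

$$p^i=\left[(x^i)^\lambda v^i\right]^{1/\max[1,\lambda]}$$

remain equal to one another [5, formula (36)]. We therefore define the neighborhood of this trajectory by

$$\mathcal N_\lambda(\kappa)=\{\text{interior pairs}:\ \varphi\le n,\ \ \max_ip^i\le\kappa\min_ip^i\}.$$

Replacing $A$ by a matrix whose rows form a basis of its null space interchanges $x$ and $v$. It takes $\lambda$ to $1/\lambda$, preserves $\varphi$ and $p$, and changes the size of rational data at most polynomially. Hence in the lemmas and proofs of Sections 2 and 4 we assume that

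$$\lambda=\Lambda\ge1,\qquad p^i=x^i(v^i)^{1/\lambda}.$$

## 2. Properties of the Discrete Version

Denote $\nu_k=\exp(-\tau_0-\dots-\tau_{k-1})$ and $w^i=x^iv^i$.

**Lemma 1.** *Along a $\lambda$-sequence the sums $e_n^\top x_k$ and $e_n^\top v_k$ do not increase, and*

$$\sum_iw^i\left[(y^i)^2+(1-y^i)^2\right]=\varphi=-e_n^\top(\Delta x+\Delta v), \tag{4}$$

$$p^i_{k+1}\le p_k^i\exp(-\tau_k),\qquad x^i_{k+1}\le2x_k^i,\qquad\varphi_k\le n\nu_k. \tag{5}$$

*Moreover, $p^i\le p^i_k\le\nu_k$ on the whole polygon after the $k$-th vertex.*

**Proof.** The orthogonality of $\Delta x$ and $\Delta v$ gives $\sum w^iy^i(1-y^i)=0$. Therefore

$$e_n^\top\Delta x=v^\top\Delta x=-\sum w^i(1-y^i)^2,\qquad e_n^\top\Delta v=x^\top\Delta v=-\sum w^i(y^i)^2 .$$

This proves the monotonicity and (4). Fix $i$ and put $\delta_k=\tau_k(y^i_k-1)$. Then

$$x^i_{k+1}=x_k^i(1+\delta_k),\qquad v^i_{k+1}=v^i_k(1-\lambda\delta_k-\lambda\tau_k). \tag{6}$$

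The first inequality in (5) follows from $1+z\le\exp z$. It applies equally to a shortened step, which gives the last assertion. The second inequality holds because $\lambda\delta_k<1$. Finally, $\varphi_k\le\nu_k\sum(v_k^i)^{1-1/\lambda}\le n\nu_k$ by concavity, since $e_n^\top v_k\le n$. $\square$

The next lemma shows that $S$ oscillations of one component cost of order $S^2$ iterations. Each oscillation decreases $p^i$, and this makes the following one longer.

**Lemma 2.** *Let $X,Y>0$, and let $(x^i/X)^\lambda(v^i/Y)\le1/3$ at some vertex of a $\lambda$-sequence of $N$ steps. Suppose that from this vertex on the polygon contains $S+1$ successive points at which $x^i\ge X$ and $v^i\ge Y$ hold alternately. Then $N\ge\lfloor S/2\rfloor^2/3$.*

**Proof.** By Lemma 1, the sets $\{x^i\ge X\}$ and $\{v^i\ge Y\}$ are disjoint on this part of the polygon. If one of them meets a segment, the intersection is a subsegment containing an endpoint. We may therefore move the marked points to vertices without changing their order.

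On this part, the numbers $\ell_k=-\ln[(x_k^i/X)^\lambda(v_k^i/Y)]$ exceed 1 and do not decrease. If $\delta_k>0$, then (6) gives

$$\ell_{k+1}-\ell_k\ge-\lambda\ln(1+\delta_k)-\ln(1-\lambda\delta_k)\ge(\lambda\delta_k)^2/2 .$$

Consider a passage from $v_k^i\ge Y$ to $x^i_{k+t}\ge X$. Since $(x_k^i/X)^\lambda\le\exp(-\ell_k)$, we have

$$\ell_k\le\sum_{j=k}^{k+t-1}\lambda\max[0,\delta_j]\le t .$$

The Cauchy–Schwarz inequality yields $\ell_{k+t}\ge\ell_k+\ell_k^2/(2t)$. Hence

$$\frac1{\ell_k}-\frac1{\ell_{k+t}}\ge\frac1{2t+\ell_k}\ge\frac1{3t}.$$

There are at least $\lfloor S/2\rfloor$ disjoint passages. Summing over them, we obtain $\sum1/t\le3$, and so $N\ge\sum t\ge\lfloor S/2\rfloor^2/3$. $\square$

The following upper estimate extends the argument of [10].

**Theorem 1.** *Let $\lambda>0$, $0<\varepsilon\le1/3$ and $T=\ln(1/\varepsilon)$. For every program (1):*

*(a) some $\lambda$-sequence with constant steps reaches an $\varepsilon$-solution in $\lceil8\Lambda^2QT^2\rceil$ iterations;*

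*(b) some polygon in $\mathcal N_\lambda(2)$ with at most $\lceil48\sqrt Q\,T\rceil$ segments joins $[e_n,e_n]$ to an $\varepsilon$-solution.*

**Proof.** Take any integer $N\ge8\lambda^2QT^2$ and set $\tau_k=\tau=T/N$. We show by induction that for $k\le N$ the iterates are interior and

$$p^i_k\ge\nu_k\exp(-2\lambda Q\tau^2k)\ge\nu_k\exp(-1/(4\lambda)). \tag{7}$$

If this holds for some $k<N$, then $w^i=(p^i)^\lambda(x^i)^{1-\lambda}\ge\nu_k^\lambda n^{1-\lambda}/2$. Since $\nu_k\ge\varepsilon$, formulas (4) and (5) give

$$(y^i)^2+(1-y^i)^2\le2Q .$$

We have $\lambda\tau\sqrt{2Q}<1/2$, so the next pair is interior. The inequality $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, gives $\ln(p^i_{k+1}/p^i_k)\ge-\tau-2\lambda Q\tau^2$. Thus (7) is proved. Statement (a) follows from $\varphi_N\le n\nu_N=n\varepsilon$.

For (b), let $N$ be a multiple of $N'=\lceil48\sqrt Q\,T\rceil$, and replace each group of $N/N'$ consecutive steps by a chord. One step changes $\ln x^i$ and $\lambda^{-1}\ln v^i$ by at most $2\tau\sqrt{2Q}$ each. On a chord every coordinate lies between its end values, so $\ln p^i$ differs from its initial value by at most $4\sqrt2/48<1/8$. On the chord that begins at the $k$-th vertex we thus have

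$$\nu_k\exp(-3/8)\le p^i\le\nu_k\exp(1/8). \tag{8}$$

Also $\varphi\le n$ by (2). Hence the chord lies in $\mathcal N_\lambda(2)$. $\square$

## 3. The Folding Block

Fix an integer $d\ge8$ and a number $0<\gamma\le1$. Put

$$\eta=\frac1{100d},\qquad q=2-\eta,\qquad\gamma_j=4^{-j}\gamma,\qquad\zeta=\frac{\eta\gamma_d}8 .$$

The block has $5d$ nonnegative variables $a_j,b_j,r_{j1},r_{j2},r_{j3}$, $1\le j\le d$. We write $z_j=a_j-b_j$ and $s_j=a_j+b_j$. Let $Z$ be an affine function of the other variables of the program, equal to 1 at $e_n$. The constraints of the block are

$$z_{j+1}=q(s_j-2Z)\quad(j<d),\qquad r_{j1}+r_{j2}+r_{j3}+(1-\gamma_j)(s_j-2Z)=3Z\quad(j\le d). \tag{9}$$

They hold at $e_n$. We define $z_{d+1}$ by the first formula with $j=d$. The variables of the block will enter exactly one further equation, called the *link*, and only through $z_1$.

By (9), the sum of the variables of the block is $5dZ+\sum\gamma_j(s_j-2Z)$. We shall use two consequences.

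(B1) Every nonnegative solution of (9) has $Z\ge0$, $s_1\le6Z$, and sum at least $(5d-\gamma)Z$.

(B2) For given $Z>0$ and $|z_1|\le2qZ$ there is a nonnegative solution with sum at most $(5d+\gamma)Z$. Indeed, the choice $\min[a_j,b_j]=0$ gives $s_j=|z_j|\le2qZ$ for all $j$.

A bar will denote the dual slack of a variable. Let $\pi_{j+1}$ be the multiplier of the equation $z_{j+1}-q(s_j-2Z)=0$, and put $\pi_{d+1}=0$. Let $\pi_1$ be the multiplier of the link times the coefficient of $z_1$ in it. The variables $r_{j1},r_{j2},r_{j3}$ have a common slack $\bar r_j$. From $v=e_n-A^\top u$ we obtain

$$\bar a_j=F_j-\pi_j,\qquad\bar b_j=F_j+\pi_j,\qquad F_j=\gamma_j+(1-\gamma_j)\bar r_j+q\pi_{j+1}. \tag{10}$$

We call a feasible pair *tight* if $Z>0$ and every variable of the block that is at least $\eta Z$ has dual slack at most $\zeta$.

**Lemma 3.** *At a tight pair, for all $j\le d$,*

$$F_j\ge\eta\gamma_j/2\ge4\zeta,\qquad\min[a_j,b_j]<\eta Z. \tag{11}$$

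*If $|z_j|\le2qZ$, then also $|\pi_j|\le2\gamma_j$ and $|z_{j+1}|\le2qZ$.*

**Proof.** We first show by backward induction that $|z_j|\le2qZ$ implies $|\pi_j|\le2\gamma_j$. This is trivial for $j=d+1$. If $a_j,b_j\ge\eta Z$, then $|\pi_j|=|\bar b_j-\bar a_j|/2\le\zeta$. Otherwise

$$s_j\le(2q+2\eta)Z=4Z,\qquad|z_{j+1}|\le2qZ. \tag{12}$$

By (9), one of the variables $r_{j1},r_{j2},r_{j3}$ is then at least $Z/3$, so $\bar r_j\le\zeta$. By the induction hypothesis,

$$|\pi_j|\le F_j\le\gamma_j+\zeta+q\gamma_j/2\le2\gamma_j.$$

Next, $z_{j+1}\ge-2qZ$ always holds. If $j<d$ and $z_{j+1}>2qZ$, then $a_{j+1}\ge\eta Z$, and so $\pi_{j+1}\ge-\bar a_{j+1}/2\ge-\zeta$. In all cases, therefore, $\pi_{j+1}\ge-2\gamma_{j+1}$. Now (10) gives $F_j\ge\gamma_j(1-q/2)=\eta\gamma_j/2$.

It follows that $\bar a_j+\bar b_j\ge8\zeta$, so $a_j$ and $b_j$ cannot both be at least $\eta Z$. This proves (11), and shows that (12) holds whenever $|z_j|\le2qZ$. $\square$

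**Lemma 4.** *Consider a continuous path of tight pairs. Suppose that the values of $z_1/Z$ at its ends belong to $[-1,1]$ and differ by at least $1/2$. Then for some $j\le d$ and some $S\ge2^d/(20d)$ the path contains $S+1$ successive points at which the conditions*

$$a_j\ge\eta Z\qquad\text{and}\qquad\bar a_j\ge7\zeta$$

*hold alternately. If the path is a polygon, it has at least $S$ segments.*

**Proof.** Put $\theta_j=z_j/Z$. By (9) and (11),

$$0\le\theta_{j+1}-q(|\theta_j|-2)\le4\eta. \tag{13}$$

For $j=1,\dots,d+1$ we construct a partition of the path into $I_j\le2^{j-1}$ arcs such that $|\theta_j|\le2q$ at all their ends. Let $V_j$ be the sum of the absolute increments of $\theta_j$ over these arcs. The first partition consists of the whole path, so $V_1\ge1/2$.

Call an arc of the $j$-th partition *crossing* if $\theta_j\le-\eta$ at one end and $\theta_j\ge\eta$ at the other. To obtain the next partition, divide every crossing arc at a zero of $\theta_j$. By Lemma 3, $|\theta_{j+1}|\le2q$ at all ends of the new arcs.

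For a crossing arc, the absolute increments of $|\theta_j|$ over its two parts add up to the absolute increment of $\theta_j$. For any other arc, replacing $\theta_j$ by $|\theta_j|$ loses at most $2\eta$. Hence (13) gives $V_{j+1}\ge qV_j-8\eta I_j$, and consequently

$$2^{-d}V_{d+1}\ge(1-\eta/2)^dV_1-4\eta d\ge0.45 .$$

On the other hand, $V_{d+1}\le8I_{d+1}$. The total number of crossing arcs is therefore

$$I_{d+1}-1\ge2^d/18-1\ge2^d/20.$$

Some level $j$ has $S\ge2^d/(20d)$ of them. Then $\theta_j\ge\eta$ and $\theta_j\le-\eta$ hold alternately at $S+1$ successive points. In the first case $a_j\ge\eta Z$ and $\bar a_j\le\zeta$. In the second case $\bar b_j\le\zeta$, so $\bar a_j\ge7\zeta$. The last assertion follows because $\bar a_j$ is monotone on each segment. $\square$

## 4. Lower Estimates

**Theorem 2.** *Fix $\lambda>0$, $\lambda\ne1$, and $\kappa\ge2$. There is a number $n_0$ with the following property. Let*

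$$0<\varepsilon\le1/100,\qquad L=\lceil\ln(n/\varepsilon)\rceil,\qquad n\ge\max[n_0,L^{7\Lambda}].$$

*Then there is a program (1) with $n$ variables and rational data of size polynomial in $n$ such that:*

*(a) every $\lambda$-sequence that reaches an $\varepsilon$-solution has at least $Q/L^{4\Lambda+6}$ steps;*

*(b) every polygon in $\mathcal N_\lambda(\kappa)$ that joins $[e_n,e_n]$ to an $\varepsilon$-solution has at least $\sqrt Q/L^{2\Lambda+3}$ segments.*

We first describe the program. Let $\rho\in[2\varepsilon,4\varepsilon)$ be a power of two, and let $d$ be the largest integer with $4^d\le Q/L^{4\lambda+2}$. Put

$$h=\frac1{100L},\quad J=100L^2,\quad H=\lceil(16/h)^\lambda\rceil,\quad\Sigma=\lfloor n/L^3\rfloor,\quad R=40\kappa,$$

$$\sigma_l=(1-h)^l,\qquad H_l=1+H(1-\sigma_l),\qquad n'=5d+2J+1,\qquad M=n-n'.$$

The program contains $M$ variables that enter the constraints only through their arithmetic mean $\xi$. It contains the block (9) with

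$$\gamma=\rho,\qquad Z=\xi+\Sigma(1-\xi).$$

The remaining variables are $g_0$ and $f_l,g_l$, $1\le l\le J$, and the remaining constraints are

$$\rho z_1/\Sigma+\xi-(1-2\rho)g_0=2\rho, \tag{14}$$

$$f_l+H(\xi-\sigma_l)-H_lg_l=0,\qquad1\le l\le J. \tag{15}$$

These equations, together with (9), are independent and hold at $e_n$. The data have size polynomial in $n$.

The mean $\xi$ measures the progress of the method. When it falls to the order of $\rho$, the link (14) forces $z_1$ to move. The constraints (15) exclude long steps before that moment, which ensures that the pair is tight by then.

If $n_0$ is large, then so is $L$. We then have $8\le d\le\lambda L$ and

$$n'+JH+(5d+2)\Sigma\le hn,\qquad3n'n^{-1/\lambda}\le h,\qquad2R^\lambda/\Sigma\le\eta/16, \tag{16}$$

$$\left(\frac{2R\rho}{\eta\Sigma}\right)^\lambda\le\zeta. \tag{17}$$

Indeed, (16) follows from $n'=O(L^2)$, $JH=O(L^{\lambda+2})$ and $n\ge L^{7\lambda}$. Inequality (17) is equivalent to

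$$4^d\le\frac{\eta^{\lambda+1}\Sigma^\lambda\rho^{1-\lambda}}{8(2R)^\lambda},$$

and the right-hand side is at least a positive constant times $Q/L^{4\lambda+1}$.

Let $P$ denote $e_n^\top x$ minus the optimal value. By weak duality, $P\le\varphi$. By (B2), there is a feasible point with $\xi=0$, $z_1=2\Sigma$, $g_0=g_l=0$ and $f_l=H\sigma_l$, whose objective value is at most $H\sum\sigma_l+(5d+\rho)\Sigma$. At an arbitrary feasible point we have (B1), $f_l\ge H(\sigma_l-\xi)$ and $\Sigma(1-\xi)\le Z\le\Sigma$. Therefore

$$P\ge(M-JH-5d\Sigma)\xi-2\rho\Sigma .$$

In view of (16),

$$P\ge(1-h)n\xi\qquad\text{whenever }\xi\ge\rho. \tag{18}$$

In particular, every $\varepsilon$-solution has $\xi<\rho$, and hence, by (14), $z_1>\Sigma\ge Z$.

**Lemma 5.** *Suppose that a polygon of feasible pairs begins with $\xi\ge9\rho$ and ends at an $\varepsilon$-solution, and that $\xi\le1/2$ and $\max_ip^i\le R\rho$ all along it. Then a part of this polygon satisfies the assumptions of Lemma 4.*

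**Proof.** We have $Z\ge\Sigma/2$. If $x^i\ge\eta Z$, then $v^i=(p^i/x^i)^\lambda\le\zeta$ by (17). Thus all the pairs are tight.

At the initial point, (14) and (B1) give $g_0\ge\xi-8\rho\ge\rho$. Hence $\bar g_0\le R^\lambda$, and by (16)

$$|\pi_1|=\frac{\rho\,|\bar g_0-1|}{\Sigma(1-2\rho)}\le\frac{2R^\lambda\rho}\Sigma\le\frac{\eta\gamma_1}4 .$$

By (10) and (11), both $\bar a_1$ and $\bar b_1$ are at least $\eta\gamma_1/4>\zeta$. Tightness gives $|z_1|/Z<\eta$. At the final point $z_1/Z>1$. It remains to cut the polygon where $z_1/Z$ first equals 1. $\square$

**Lemma 6.** *In a $\lambda$-sequence, let $k_*$ be the first index with $\xi_{k_*}<10\rho$. Then $\xi_{k_*}\ge9\rho$, $\nu_{k_*}\le20\rho$ and $\varphi_{k_*}\le10(1+h)n\rho$.*

**Proof.** Put $\Gamma=P+(\varphi-P)/\lambda$. By (2), $\varphi-P$ differs from $e_n^\top v$ by a constant. Since $\alpha_k=\lambda\tau_k$, formula (4) gives the exact relation

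$$\Gamma_{k+1}=\Gamma_k-\tau_k\varphi_k. \tag{19}$$

The $M$ variables that form $\xi$ have a common dual slack, which is at most $n/M$ by Lemma 1. Every other variable has $w^i=p^i(v^i)^{1-1/\lambda}\le\nu n^{1-1/\lambda}$. Using (16) and (18), we see that at any iterate with $\xi\ge\rho$ and $\nu\le3\xi$,

$$(1-h)n\xi\le P\le\Gamma\le\varphi\le(1+h)n\xi. \tag{20}$$

We prove by induction that for $k\le k_*$

$$\nu_k\le2\xi_k,\qquad\Gamma_k\ge(1-h)n\,\nu_k^{1+8h}. \tag{21}$$

This holds for $k=0$. Suppose that it holds for some $k<k_*$.

We first bound the decrease of $\xi$. Since $\sigma_J\le\exp(-L)\le\xi_k\le n/M\le1/(1-h)$, there is an index $l$ with

$$(1-h)^2\xi_k\le\sigma_l\le\xi_k.$$

The dual slacks corresponding to (15) satisfy $H_l\bar f_l+\bar g_l=H_l+1$. If $\bar f_l\ge1/2$, then $f_l\le2\nu_k$. Otherwise $\bar g_l\ge H_l/2$, and (15) gives $f_l\le H_lg_l\le2H_l^{1-1/\lambda}\nu_k$. In both cases

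$$f_l\le4H^{1-1/\lambda}\nu_k\le hH\xi_k/2 .$$

By (5), one step can at most double $f_l$. Applying (15) at the next iterate, we find

$$\xi_{k+1}\ge\sigma_l-h\xi_k\ge(1-3h)\xi_k\ge9\rho. \tag{22}$$

In particular $\nu_{k+1}\le3\xi_{k+1}$, so (20) holds at both iterates. Write (19) as $\Gamma_{k+1}=(1-\beta)\Gamma_k$. From (20) and (22),

$$\beta\le\frac{1+h}{1-h}\,\tau_k,\qquad1-\beta\ge\frac{(1-h)(1-3h)}{1+h}\ge1-5h .$$

Therefore $-\ln(1-\beta)\le\beta/(1-\beta)\le(1+8h)\tau_k$. This gives the second inequality in (21) for $k+1$.

The first inequality is obvious if $\nu_{k+1}\le\xi_{k+1}$. Otherwise $\nu_{k+1}\ge\exp(-L)$, and

$$\xi_{k+1}\ge\frac{1-h}{1+h}\,\nu_{k+1}^{1+8h}\ge0.98\exp(-0.08)\,\nu_{k+1}\ge\nu_{k+1}/2 .$$

The induction is complete, and the lemma follows from (20)–(22). $\square$

**Proof of Theorem 2.** For large $L$, the integer $S$ of Lemma 4 satisfies $S\ge2$ and

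$$S\ge\frac{2^d}{20d}\ge\frac{\sqrt Q}{40\lambda L^{2\lambda+2}}\ge\frac{6\sqrt Q}{L^{2\lambda+3}}. \tag{23}$$

(a) Suppose that a $\lambda$-sequence reaches an $\varepsilon$-solution in $N$ steps. The index $k_*$ of Lemma 6 exists. On the polygon after this vertex we have $p^i\le20\rho\le R\rho$. Since $P$ does not increase, (18) gives $\xi\le11\rho<1/2$ there.

Lemmas 5 and 4 now produce $S+1$ successive points at which $a_j\ge X=\eta\Sigma/2$ and $\bar a_j\ge Y=7\zeta$ hold alternately. By (17), $(a_j/X)^\lambda(\bar a_j/Y)\le1/7$ at the vertex $k_*$. Lemma 2 and (23) yield

$$N\ge\lfloor S/2\rfloor^2/3\ge S^2/27\ge Q/L^{4\lambda+6}.$$

(b) Consider the part of the polygon after the last point with $\xi=10\rho$. On it $\xi\le10\rho$. By (2), $e_n^\top v\le2n$, so the common dual slack of the $M$ variables that form $\xi$ is at most 4. One of these variables does not exceed $\xi$. Hence $\min_ip^i\le40\rho$ and $\max_ip^i\le R\rho$. By Lemmas 5 and 4, the polygon has at least $S$ segments, and (23) completes the proof. $\square$

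## 5. General Barrier Functions

Consider a barrier $\sum\psi(x^i)$ and put $\chi=-\psi'$. We assume that $\chi$ is positive, continuous and nonincreasing on $(0,\infty)$, and that for some $c_1,c_2>0$

$$t^{-c_1}\le\chi(t)\le t^{-c_2}\quad\text{for small }t,\qquad\chi(t)\ge t^{-c_2}\quad\text{for large }t. \tag{24}$$

The barrier path of (1) is given by $v^i=\mu\chi(x^i)$ and passes through $[e_n,e_n]$. At an interior pair put $\mu=\min_iv^i/\chi(x^i)$, and define

$$\mathcal N_\chi(\kappa)=\{\text{interior pairs}:\ \varphi\le n,\ \ v^i\le\kappa\mu\chi(x^i)\ \text{ for all }i\}.$$

We call the barrier *tractable* if there is a polynomial $\mathcal P$ with the following property. For every rational program (1) of bit size at most $B$, some polygon in $\mathcal N_\chi(\mathcal P(B))$ with at most $\mathcal P(B)$ segments joins $[e_n,e_n]$ to a pair with $\varphi\le2^{-B}$.

**Theorem 3.** *Under the above assumptions, the barrier is tractable if and only if there is a constant $C$ such that, for all sufficiently small $t>0$,*

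$$\left(\ln\frac1t\right)^{-C}\le t\,\chi(t)\le\left(\ln\frac1t\right)^{C}. \tag{25}$$

**Proof.** Denote $\omega(t)=t\chi(t)$.

*Sufficiency.* Take the polygon of Theorem 1(b) for $\lambda=1$ and $\varepsilon=2^{-B}/(3n)$. By (8), at each of its points the products $x^iv^i$ are at least $\varepsilon/2$ and agree within a factor of 2. Since $x^i,v^i\le n$, all $x^i$ belong to $[\varepsilon/(2n),n]$. By (24) and (25), $\omega$ varies on this interval by a factor $B^{O(1)}$. The same is then true of the ratios $v^i/\chi(x^i)=x^iv^i/\omega(x^i)$, $1\le i\le n$.

*Necessity.* Suppose that the barrier is tractable, with $\mathcal P(B)\ge B$, and that (25) fails. For small $t$ put

$$L=\lceil\ln(1/t)\rceil,\quad B=L^2,\quad\kappa=\mathcal P(B),\quad d=\lceil2\log_2\kappa\rceil,\quad t'=\kappa^{-\max[1,\,2/c_1]} .$$

Then $t<t'\le1/\kappa$, $\chi(t')\ge2\kappa\chi(1)$ and $|\ln\omega(t')|=O(\ln L)$. Since (25) fails, there are arbitrarily small $t$ for which $t$ and $t'$ can be labelled $t_1,t_2$ in such a way that

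$$\omega(t_1)/\omega(t_2)\ge256\,\kappa\,4^d/\eta^2. \tag{26}$$

Indeed, the right-hand side is $L^{O(1)}$.

Put $\delta=t^2$ and $\mu_1=\delta/(\kappa\chi(\delta))$. Choose powers of two $\Sigma,\beta,\gamma$ with

$$t_2\le\eta\Sigma<2t_2,\qquad\frac{t_1}4<\beta\Sigma\le\frac{t_1}2,\qquad\frac{\beta\mu_1\chi(t_1)}4<\gamma\le\frac{\beta\mu_1\chi(t_1)}2 .$$

For small $t$ we have $t\le\Sigma<1$, $\gamma\Sigma\le\delta$ and $\gamma<1$. The logarithms of all these parameters are $O(L)$ in absolute value.

Consider the program (1) formed by the block (9) with $Z=\xi+\Sigma(1-\xi)$, three further variables $\xi,g,g'$, and the equations

$$\beta z_1+\xi-g=0,\qquad g+g'=2 .$$

Its size is $O(d^2L)\le B$. Here $\pi_1=\beta(\bar g-\bar g')$ and $\Sigma\le Z\le\Sigma+\xi$. Comparing a feasible point with the point given by (B2) for $\xi=z_1=0$, and using (B1), we obtain $\xi\le\varphi+2\gamma\Sigma$.

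Take a polygon supplied by tractability. One of $g,g'$ belongs to $[1,2]$, so at the final point $\mu\le2^{-B}/\chi(2)<\mu_1$. At the initial point $\mu=1/\chi(1)>\mu_1$. We consider only the part after the last point with $\mu=\mu_1$.

On this part, $x^i\le\delta$ or $v^i\le\delta$ for every $i$. By (2), $\varphi\le2n\delta$, and hence $\xi\le(2n+2)t^2\le t/4$. If $x^i\ge\eta Z$, then $x^i\ge t_2$, and so $v^i\le\kappa\mu_1\chi(t_2)$. This does not exceed $\zeta$, by (26) and the inequality $\gamma>\eta\mu_1\omega(t_1)/(32t_2)$. Thus all the pairs are tight.

At the first point of this part, $z_1>Z$. Suppose the contrary. Then $g\le t/4+5\beta\Sigma/4\le t_1$ and $g'\ge1$, whence

$$\pi_1\ge\beta\mu_1[\chi(t_1)-\kappa\chi(1)]\ge\gamma .$$

But $z_1\ge-\xi/\beta\ge-Z$, so Lemma 3 gives $|\pi_1|\le2\gamma_1=\gamma/2$, a contradiction.

At the final point, $z_1<Z/2$. Otherwise $g\ge t/8$, and

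$$\pi_1\le\beta\kappa\mu\chi(t/8)\le2^{-L^2}\exp(O(L))\le\zeta.$$

Then $\bar a_1\ge3\zeta$ by (11), although $a_1\ge Z/2$. This contradicts tightness.

Hence Lemma 4 applies to an arc along which $z_1/Z$ passes from 1 to $1/2$. The polygon has at least $2^d/(20d)>\mathcal P(B)$ segments, contrary to its choice. $\square$

## 6. Special Cases

$\boxed{\mathbf{1.}}$ Let $\lambda=1$. Theorem 1(a) gives $O(n\ln^2(1/\varepsilon))$ iterations, which is the estimate of [10].

$\boxed{\mathbf{2.}}$ Fix $\lambda\ne1$. For a large integer $B$, take $\varepsilon=2^{-B}$ and $n=\lceil B^{10\Lambda}\rceil$ in Theorem 2. Then $L\le B$ and $n^\Lambda\ge L^{4\Lambda+6}$. We obtain a program of size polynomial in $B$, with an exactly central feasible start, on which every $\lambda$-sequence needs at least

$$2^{(\Lambda-1)B}$$

iterations to gain $B$ binary digits in the duality gap. With equal steps, $O(nB^2)$ iterations suffice on the same program.

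$\boxed{\mathbf{3.}}$ The inverse barrier $\sum(x^i)^{-r}$, $r>0$, corresponds to $\lambda=r+1$. For $n$ and $\varepsilon$ as in Theorem 2, the worst-case number of segments needed to follow its path in $\mathcal N_\lambda(\kappa)$ is

$$\sqrt n\,(n/\varepsilon)^{r/2},$$

up to powers of $\ln(n/\varepsilon)$. For Carroll's barrier, $r=1$, this is $n/\sqrt\varepsilon$. By Theorem 3, widening the neighborhood by a polynomial factor does not restore a polynomial bound.

$\boxed{\mathbf{4.}}$ Theorem 2(a) requires the ratio $\alpha_k/\tau_k$ to be the same at all iterations. It therefore does not cover the steepest descent rule of [5], which lets this ratio vary. Theorems 2(b) and 3 do not cover barrier methods whose line searches leave the stated neighborhoods. Finally, our hard programs have repeated columns, and we make no claim for nondegenerate programs.
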